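# Invariant Subspaces & Network Depth: Symmetry Is the Only Mechanism from Three Layers On

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning problem is symmetric, gradient descent preserves the fixed point spaces of the symmetry group. We ask whether it preserves any other subspaces, and show that the answer changes at depth three. We consider ReLU networks trained on permutation-invariant data, and subspaces that contain the fully symmetric weights. For two layers, the invariant subspaces of a generic problem are exactly the coherent algebras, some of which are three-dimensional and have no symmetry at all. For three or more layers, with or without a residual connection, they are exactly the fixed point spaces. Consequently, deciding which weights stay tied during training takes polynomial time at depth two and is equivalent to graph isomorphism at every greater depth. The proof recovers permutations from iterated jumps of the symmetrized gradient. No Taylor expansion at a symmetric point, of order sublinear in the width, can replace this argument.

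## 1 Introduction

Fixed point spaces are the basic tool of the symmetry breaking (SB) approach to deep learning. Since the gradient is tangent to them, a problem with $\Theta(d^2)$ weights can be studied in a few dimensions. This reduction underlies the analysis of spurious minima of two-layer networks by Arjevani & Field (2021). In *Geometry & Optimization of Three-Layer Networks*, henceforth [GO], it is used to interpret the concentration of gradients in small subspaces, to follow critical points as the width varies, and to measure model complexity. Nordenfors et al. (2023) establish a similar invariance under data augmentation.

These works deduce an invariant subspace from a symmetry. We study the converse: *if training preserves a subspace, for instance a pattern of equal weights, must a symmetry be responsible?*

A subspace preserved by every equivariant vector field is a fixed point space. Vector fields with additional structure can preserve more, as the exotic synchrony patterns of coupled cell systems show (Golubitsky et al., 2004; Antoneli & Stewart, 2006). Gradients of a given architecture are highly structured, so the question has to be settled for each architecture.

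The closest result is due to Zhao et al. (2025). For generic analytic two-layer networks, they prove that the manifolds invariant for *all* datasets are induced by architectural symmetries. For deeper networks they construct such manifolds but give no converse. Quantifying over all datasets also discards the symmetries relevant to SB, which depend on the data. Galley et al. (2026) treat symmetric data and, under suitable assumptions, exclude new conservation laws away from the equivariant parameters. Arjevani (2026) finds Hessian invariances that weight symmetries do not explain. To our knowledge, the subspaces preserved under symmetric data have not been classified at any depth.

We establish the following.

- For networks with at least three layers, including both models of [GO], a single generic symmetric problem preserves only fixed point spaces (Theorem 1).
- For two layers this fails for every symmetric distribution, and coherent algebras give the correct classification (Proposition 1 and Theorem 1).
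- For patterns of equal weights, the deep classification also holds for generic i.i.d. inputs, and for the Gaussian problem of [GO] trained on a large augmented sample (Corollary 2).
- Some subspaces with no group-theoretic origin are preserved by all equivariant polynomial maps of degree up to $cd$. In particular, the deep classification fails for polynomial activations (Proposition 2).

We first fix the setting and state the main theorem informally. We then discuss the two-layer case and the effect of depth, and give the formal statement. The longer proofs are in the appendices.

## 2 Invariant subspaces and fixed point spaces

Let $d\ge3$ and let $\sigma$ be the ReLU. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $e_a$ for the standard basis vectors, and $E_{ab}=e_ae_b^\top$. A network with $n+1$ layers is

$$N(x;\theta)=v^\top\sigma\big(\eta x+W_n\sigma(\cdots\sigma(W_1x))\big),\qquad W_l\in M(d,d),\quad \eta\in\{0,1\}. \tag{2.1}$$

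The output weights $v$ are either trained or frozen at $\mathbf 1$. The trained weights $\theta$ range over a Euclidean space $\mathbb W$. The three-layer models of [GO] have $n=2$, with either $\eta=1$ and $v$ frozen, or $\eta=0$ and $v$ trained. For $n=1$ we always mean the model $\mathbf 1^\top\sigma(W_1x)$. The target is

$$\theta_*=(I,\dots,I,\mathbf 1),\qquad T(x)=N(x;\theta_*)=(1+\eta)\textstyle\sum_i\sigma(x_i).$$

A permutation $\pi\in S_d$, with matrix $P_\pi e_a=e_{\pi a}$, acts by $W_l\mapsto P_\pi W_lP_\pi^\top$ and $v\mapsto P_\pi v$. Then $N(P_\pi x;\pi\theta)=N(x;\theta)$. We abbreviate $\theta^\pi=\pi^{-1}\theta$, so that $(W^\pi)_{ab}=W_{\pi a,\pi b}$.

A distribution of $(x,y)$ with finite second moments is *symmetric* if permuting the coordinates of $x$ leaves it unchanged. Its loss is $\mathcal L=\mathbb E(N-y)^2$. We define $\nabla\mathcal L=2\mathbb E[(N-y)\nabla_\theta N]$ everywhere by backpropagation with $\sigma'(0)=0$.

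**Invariance.** A linear subspace $V\subseteq\mathbb W$ is *admissible* if it contains $\mathbb W^{S_d}$, the space in which each $W_l$ is a combination of $I$ and $J$ and $v$ is constant. It is *invariant* if $\nabla\mathcal L(\theta)\in V$ for all $\theta\in V$. It is *locally invariant* if this holds for all $\theta\in V$ near $\theta_*$. By equivariance, each fixed point space

$$\mathbb W^G=\{\theta:\pi\theta=\theta\text{ for all }\pi\in G\},\qquad G\le S_d,$$

is admissible and invariant. A *pattern* is an admissible subspace defined by equalities between weights.

**Theorem 1** (Informal). *For a generic symmetric learning problem, the admissible invariant subspaces are the coherent algebras if the network has two layers, and the fixed point spaces if it has three or more.*

## 3 Two layers preserve regularity without symmetry

A *coherent algebra* is a subspace of $M(d,d)$ that contains $I$ and $J$ and is closed under transposition, matrix multiplication and entrywise multiplication (Weisfeiler & Leman, 1968; Higman, 1975). It consists of the matrices that are constant on the classes of a coloring of $[d]^2$. In this coloring, the color of $(a,b)$ determines the color of $(b,a)$. It also determines, for any colors $i,j$, the number of $c$ such that $(a,c)$ has color $i$ and $(c,b)$ has color $j$.

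Every $M(d,d)^G$ is coherent. So is $\operatorname{span}(I,J,B)$ for the adjacency matrix $B$ of any strongly regular graph, whatever its automorphism group.

**Proposition 1.** *For $n=1$, every coherent algebra is invariant for every symmetric distribution.*

*Proof.* Let $W$ belong to the algebra and have rows $w_a$. Then

$$\tfrac12(\nabla\mathcal L)_{ab}=\sum_c\mathbb E\big[\sigma(\langle w_c,x\rangle)\,\sigma'(\langle w_a,x\rangle)\,x_b\big]-\mathbb E\big[y\,\sigma'(\langle w_a,x\rangle)\,x_b\big].$$

By symmetry of the data, the $c$th summand depends only on the multiset $\{(W_{ak},W_{ck}):k\in[d]\}$ and on its marked element $(W_{ab},W_{cb})$. These are determined by the colors of $(a,c)$, $(c,b)$ and $(a,b)$. The sum over $c$ therefore depends only on the color of $(a,b)$. The last term depends only on $W_{ab}$ and the multiset of entries of $w_a$, which that color also determines. ∎

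This applies in particular to the Gaussian teacher–student loss studied by Arjevani & Field (2021).

## 4 Deeper networks detect graph automorphisms

Given a graph $B$ on $[d]$, let $V(B)$ be the smallest admissible invariant subspace containing the point with $W_1=B$ and all other trained weights zero. Theorem 1 gives the following at once.

**Corollary 1.** *For the generic problems of Theorem 1, $V(B)$ is the smallest coherent algebra containing $B$ if $n=1$, and $V(B)=\mathbb W^{\operatorname{Aut}(B)}$ if $n\ge2$.*

The Weisfeiler–Leman algorithm computes the first space in polynomial time. Computing the second amounts to finding the orbits of $\operatorname{Aut}(B)$ on pairs, which is polynomial-time equivalent to graph isomorphism (Mathon, 1979). The gap is largest for strongly regular graphs with no nontrivial automorphism, such as the block graphs of almost all Steiner triple systems (Babai, 1980).

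| | Two layers | Three or more layers |
|---|---|---|
| Admissible invariant subspaces | coherent algebras | fixed point spaces |
| $V(B)$ for $B$ strongly regular and asymmetric | dimension 3 | all of $\mathbb W$ |
| Computing $V(B)$ | polynomial time | graph isomorphism complete |

**Taylor expansions.** One might try to prove Theorem 1 from the first few derivatives of the loss at a symmetric point. The Taylor polynomials of the gradient at such a point are equivariant, so the next result rules this out.

**Proposition 2.** *There is $c>0$ such that, for infinitely many $d$ and every $n$, some pattern that is not a fixed point space is preserved by every $S_d$-equivariant polynomial map $\mathbb W\to\mathbb W$ of degree at most $cd$.*

This follows from a construction of Evdokimov & Ponomarenko (1999), based on Cai et al. (1992); see Appendix E. For a polynomial activation of fixed degree, at fixed depth, the gradient is itself such a map once $d$ is large. The conclusion of Theorem 1 for deep networks then fails.

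## 5 Formal statement of Theorem 1

Let $\mathcal B$ be the Banach space of continuous $S_d$-invariant functions on $\mathbb R^d$ that vanish at infinity, with the supremum norm. For $x\sim\mathcal N(0,I_d)$ and $\xi\in\mathcal B$, consider two families of losses:

$$\text{(T)}\quad\mathcal L_\xi=\mathbb E\big[(N-T-\xi)^2\big],\qquad\qquad\text{(D)}\quad\mathcal L_\xi=\mathbb E\big[(1+\xi)(N-T)^2\big].$$

Family (T) perturbs the target. For $\|\xi\|<1$, family (D) perturbs the input density, up to an irrelevant normalization, and keeps $\theta_*$ a global minimum.

We say that a property holds for *generic* $\xi$ if it fails only on a countable union of closed sets, each of which meets every translate of some finite-dimensional subspace in a Lebesgue null set. The exceptional set is then meager, and also shy in the sense of Hunt et al. (1992).

**Theorem 1** (Formal). *Let $d\ge3$. For generic $\xi$, the following hold for all admissible subspaces $V$ simultaneously.*

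1. *If $n\ge2$, in either family, $V$ is locally invariant if and only if $V=\mathbb W^G$ for some $G\le S_d$.*
2. *If $n=1$, in family (D), $V$ is locally invariant if and only if it is a coherent algebra.*

*In both cases local invariance implies invariance.*

**Corollary 2.** *Let $n\ge2$ and let the labels be $T(x)$. The invariant patterns are exactly the fixed point spaces in each of the following settings.*

1. *The input coordinates are i.i.d. with density proportional to $(1+\zeta(t))e^{-t^2/2}$, where $\zeta$ lies in a certain open dense subset of the open unit ball of $C_0(\mathbb R)$.*
2. *The loss is the empirical loss on $s$ standard Gaussian samples, augmented by all coordinate permutations. Here the conclusion holds with probability at least $1-K\kappa^s$, where $K$ and $\kappa<1$ depend only on the architecture.*

The main difficulty is that symmetric data see the gradient only through a sum of $d!$ permuted copies. The weights of one ReLU network can often be read from its bent hyperplanes (Rolnick & Kording, 2020). In the sum, however, pieces of different copies may overlap and cancel.

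We therefore take an alternating sum around a ray at which $d-1$ kinks meet, in the manner of Hadwiger's flag functionals for polytopes (Hadwiger, 1957). All surviving copies contribute with the same sign, and their first layers agree above the diagonal. Invariance then forces them to agree everywhere. At depth two, no term of the gradient involves more than two kinks, so only pairs of rows can be compared.

## 6 Concluding remarks

For generic symmetric problems, three layers is exactly the depth at which isotropy groups account for all admissible invariant subspaces. The two-layer models in which the SB approach was developed are the exception.

We have not decided the classification for the unperturbed Gaussian population loss $\mathcal L_0$ when $n\ge2$. Theorem 1 covers generic, arbitrarily small perturbations of it, and Corollary 2 covers patterns for its augmented empirical versions. Our results assume equal widths and no biases. They concern subspaces, and do not exclude accidental equalities between the weights of an individual critical point.

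## References

- [GO] *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle.*
- F. Antoneli, I. Stewart (2006). Symmetry and synchrony in coupled cell networks 1: fixed-point spaces. *Int. J. Bifurcation and Chaos* 16.
- Y. Arjevani (2026). Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919.
- Y. Arjevani, M. Field (2021). Symmetry & critical points for a model shallow neural network. arXiv:2003.10576.
- L. Babai (1980). Almost all Steiner triple systems are asymmetric. *Ann. Discrete Math.* 7.
- J.-Y. Cai, M. Fürer, N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- S. Evdokimov, I. Ponomarenko (1999). On highly closed cellular algebras and highly closed isomorphisms. *Electron. J. Combin.* 6.
- J. Galley, V. Shahverdi, A. Flinth (2026). Conservation laws from data symmetry in neural networks. arXiv:2606.10913.
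- M. Golubitsky, M. Nicol, I. Stewart (2004). Some curious phenomena in coupled cell networks. *J. Nonlinear Sci.* 14.
- H. Hadwiger (1957). *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie.* Springer.
- D. G. Higman (1975). Coherent configurations I. *Geom. Dedicata* 4.
- B. Hunt, T. Sauer, J. Yorke (1992). Prevalence. *Bull. Amer. Math. Soc.* 27.
- R. Mathon (1979). A note on the graph isomorphism counting problem. *Inform. Process. Lett.* 8.
- O. Nordenfors, F. Ohlsson, A. Flinth (2023). Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.
- D. Rolnick, K. Kording (2020). Reverse-engineering deep ReLU networks. *ICML*.
- T. Sauer, J. Yorke, M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
- B. Weisfeiler, A. Leman (1968). The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Tekhn. Inform.* Ser. 2, no. 9.
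- J. Zhao, T. Luo, Y. Zhang (2025). Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

## A Reduction to the symmetrized gradient

**Reference points.** Fix $\beta\in(0,1)$. If $n=1$, let $\theta_\beta=I+\beta J$. If $n\ge2$, put $C_\beta=I-\beta(J-I)$ and define $\theta_\beta$ by

$$W_1=I,\qquad W_l=I+\beta J\ \ (1<l<n),\qquad W_n=C_\beta(I+\beta J)^{2-n},\qquad v=\mathbf 1.$$

Thus $\theta_\beta\in\mathbb W^{S_d}$, and $\theta_\beta\to\theta_*$ as $\beta\to0$. Let $\mathcal O=\mathcal O_\beta$ be an open ball about $\theta_\beta$ of radius at most $\beta$. We take it small enough for the finitely many closeness requirements below, which depend only on $\beta$ and the architecture. The ball is $S_d$-invariant.

Write $w_j$ for the rows of $W_1$. On $\mathcal O$ the middle layers have positive entries, so for $n\geq2$

$$N=v^\top\sigma\big(\eta x+C\sigma(W_1x)\big),\qquad C=W_n\cdots W_2.$$

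Where the set of active first-layer units is $S$, the $k$th preactivation of the last hidden layer is $\langle a_{k,S},x\rangle$, with

$$a_{k,S}(\theta)=\eta e_k+\sum_{j\in S}C_{kj}w_j.$$

These vectors are bounded away from zero on $\mathcal O$ unless $\eta=0$ and $S=\emptyset$. That region contributes nothing to $N$ or $\nabla N$.

Hence, for every $n$, both $\nabla N$ and $(N-T)\nabla N$ are almost everywhere finite sums of terms of one form: a polynomial in $(x,\theta)$, times indicators of half-spaces whose unit normals are Lipschitz in $\theta\in\mathcal O$. The Gaussian integral of a fixed power of $\|x\|$ over a wedge of angle $\phi$ is $O(\phi)$. It follows that $\nabla\mathcal L_\xi$ is Lipschitz on $\mathcal O$.

**Symmetrization.** Put $g=-\nabla N$ in family (T) and $g=(N-T)\nabla N$ in family (D). Define

$$\Psi_\theta(x)=\sum_{\pi\in S_d}g(P_\pi x;\theta)=\sum_{\pi\in S_d}\pi\,g(x;\theta^\pi).$$

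This function is invariant in $x$ and satisfies $\Psi_{\rho\theta}=\rho\Psi_\theta$ for $\rho\in S_d$. Moreover,

$$\nabla\mathcal L_\xi(\theta)=\nabla\mathcal L_0(\theta)+\tfrac{2}{d!}\,\mathbb E[\xi\,\Psi_\theta]. \tag{A.1}$$

Identifying functions that agree almost everywhere, let

$$\Lambda(V)=\operatorname{span}\{\langle U,\Psi_\theta\rangle:\ U\in V^\perp,\ \theta\in V\cap\mathcal O\}.$$

**Proposition 3.** *Let $V$ be admissible with $\dim\Lambda(V)<\infty$. If $n\ge2$, then $V$ is a fixed point space. If $n=1$ and the family is (D), then $V$ is a coherent algebra.*

This is proved in Appendices B–D. Theorem 1 follows by a dimension count of the kind used by Sauer et al. (1991).

**Proof of Theorem 1.** The listed subspaces are invariant, by equivariance and Proposition 1.

Let $V_0$ be admissible and not on the list, and put $s=(\dim\mathbb W)^2$. By Proposition 3, and since $V_0^\perp$ is finite-dimensional, there are $U\in V_0^\perp$ and $\theta_1,\dots,\theta_s\in V_0\cap\mathcal O$ such that the functions $f_i=\langle U,\Psi_{\theta_i}\rangle$ are linearly independent. These functions are invariant, so there are $\xi_1,\dots,\xi_s\in\mathcal B$ for which the matrix $(\mathbb E[f_i\xi_j])$ is invertible.

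Let $Q$ be a small compact coordinate ball about $V_0$ in its Grassmannian, and let $P_V$ denote orthogonal projection onto $V$. For $V\in Q$ define $\Phi(V,\xi)\in\mathbb R^s$ by

$$\Phi_i(V,\xi)=\big\langle U-P_VU,\ \nabla\mathcal L_\xi(P_V\theta_i)\big\rangle.$$

If $\nabla\mathcal L_\xi(V\cap\mathcal O)\subseteq V$, then $\Phi(V,\xi)=0$. By compactness, the set

$$Z_Q=\{\xi:\Phi(V,\xi)=0\text{ for some }V\in Q\}$$

is closed. By (A.1),

$$\Phi\Big(V,\xi+\sum_jc_j\xi_j\Big)=\Phi(V,\xi)+A(V)c.$$

Here $A(V)$ is invertible if $Q$ is small, and both $A$ and $\Phi(\cdot,\xi)$ are Lipschitz on $Q$. The vectors $c$ with $\xi+\sum c_j\xi_j\in Z_Q$ therefore form the image of $Q$ under the Lipschitz map $V\mapsto-A(V)^{-1}\Phi(V,\xi)$. This image is null because $\dim Q<s$.

Countably many such balls $Q$ cover all admissible subspaces not on the list. Discard the corresponding sets $Z_Q$ for $\beta=1/2,1/3,\dots$. A locally invariant $V$ satisfies $\nabla\mathcal L_\xi(V\cap\mathcal O_\beta)\subseteq V$ for small $\beta$. For every remaining $\xi$, an admissible such $V$ is therefore on the list. ∎

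## B Iterated jumps

Let $f$ be polynomial on each chamber of a finite arrangement of hyperplanes through the origin. Let $u_1,\dots,u_m$ be linearly independent, with span $F$ and dual basis $u_1^*,\dots,u_m^*\in F$. Choose $r\in F^\perp$ so that every normal of the arrangement that is orthogonal to $r$ lies in $F$. Such points are dense in $F^\perp$, and if $m=d-1$ every nonzero $r\in F^\perp$ qualifies.

For $\varepsilon\in\{\pm1\}^m$, the points

$$x_\varepsilon=r+\sum_{i=1}^m\varepsilon_i\,\tau^{m+1-i}\,u_i^*$$

lie in a single chamber for all small $\tau>0$. Let $f_\varepsilon$ be the polynomial representing $f$ on that chamber, and set

$$\Delta f=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_m\,f_\varepsilon.$$

A nonzero vector $\ell=\sum\alpha_iu_i\in F$ has *height* $h=\max\{i:\alpha_i\ne0\}$ and *leading coefficient* $\alpha_h$.

**Lemma 1.**

1. *If $f$ is piecewise polynomial for a subarrangement not containing $u_1^\perp$, then $\Delta f=0$.*
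2. *Let $f=R\prod_{i=1}^k\mathbb 1[\langle\ell_i,x\rangle>0]$, with $R$ a polynomial, the $\ell_i$ normals of the arrangement, and $k\le m$. Then $\Delta f=0$ unless $k=m$ and the $\ell_i$ lie in $F$ with heights $1,\dots,m$ in some order. In that case $\Delta f=\pm R$, with the sign of the product of the leading coefficients.*

*Proof.* For a normal $\ell\notin F$, the sign of $\langle\ell,x_\varepsilon\rangle$ does not depend on $\varepsilon$. For $\ell\in F$ of height $h$, it is the sign of $\varepsilon_h\alpha_h$. If no relevant normal has height $i$, the terms of $\Delta f$ cancel in pairs on flipping $\varepsilon_i$. This gives both vanishing claims. In the remaining case of part 2, exactly one $\varepsilon$ contributes. ∎

**Matching permutations.** From now on $V$ is admissible and $\dim\Lambda(V)<\infty$. All functions in $\Lambda(V)$ are then piecewise polynomial for one finite arrangement $\mathcal A_0$, which we include in every arrangement considered.

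In both applications, the vectors $u_j(\theta)$ are polynomial in $\theta$ and independent on $\mathcal O$, and the direction of $u_1$ is not constant on $\mathbb W^{S_d}$. Let $M(\theta)$ be the set of $\pi\in S_d$ such that

$$u_1(\theta)\wedge\cdots\wedge u_j(\theta)\wedge u_j(\theta^\pi)=0,\qquad j=1,\dots,m. \tag{B.1}$$

Put $M=\bigcap_{\theta\in V}M(\theta)$. This set contains the identity.

Call $\theta\in V\cap\mathcal O$ *general* if $M(\theta)=M$ and $u_1(\theta)^\perp\notin\mathcal A_0$. These conditions exclude only a proper algebraic subset of $V$. Applying Lemma 1(1) to $\langle U,\Psi_\theta\rangle$ for each $U\in V^\perp$ gives

$$(\Delta\Psi_\theta)(x)\in V\qquad\text{for all general }\theta\text{ and all }x\in\mathbb R^d. \tag{B.2}$$

We also need a linearized form of (B.1). Take $\pi\in M$, $X\in V$ and $\theta_0\in\mathbb W^{S_d}$, and put $Y=X^\pi-X$. Substitute $\theta=\theta_0+tX$ in (B.1), and replace the last factor by $u_j(\theta^\pi)-u_j(\theta)$. The coefficient of $t$ is

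$$u_1(\theta_0)\wedge\cdots\wedge u_j(\theta_0)\wedge Du_j(\theta_0)[Y]=0. \tag{B.3}$$

Finally, for each $\rho\in S_d$ the subspace $\rho V$ satisfies the same hypotheses as $V$. A conclusion about $V$ at one diagonal position, or at one off-diagonal position, therefore holds at all such positions. We refer to this as *relabeling*.

## C Proof of Proposition 3 for three or more layers

Take $m=d-1$ and

$$u_1=a_{1,\{1,d\}}=\eta e_1+q,\qquad u_j=w_j\quad(2\le j\le d-1),$$

where

$$q(\theta)^\top=e_1^\top W_n\cdots W_2\,(E_{11}+E_{dd})\,W_1.$$

At $\theta_\beta$ these vectors are $(1+\eta)e_1-\beta e_d$ and $e_2,\dots,e_{d-1}$. In particular, the direction of $u_1$ varies with $\beta$. Let $r(\theta)$ be the vector orthogonal to all $u_j(\theta)$ whose last coordinate is $1$. It is close to

$$r_\beta=\frac{\beta}{1+\eta}\,e_1+e_d.$$

**Step 1: computing the jump.** At $(r_\beta,\theta_\beta)$, the first-layer units $1$ and $d$ are strictly active. In the last hidden layer, unit $1$ has preactivation zero, unit $d$ is strictly active, and all other units are strictly inactive. Thus, for every $\theta'\in\mathcal O$ and almost every $x$ near $r_\beta$,

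$$g(x;\theta')=\sum_{S\supseteq\{1,d\}}\ \prod_{j=2}^{d-1}\mathbb 1[\pm\langle w_j',x\rangle>0]\cdot\Big(g_S^0(x;\theta')+\mathbb 1[\langle a_{1,S}(\theta'),x\rangle>0]\,g_S^1(x;\theta')\Big).$$

Here the sign is $+$ exactly when $j\in S$, and $g^0_S,g^1_S$ are polynomials. In family (D) we use this formula only near points $r(\theta)$ with no zero coordinate, where $T$ is linear.

Apply Lemma 1(2) to each term, with $\theta'=\theta^\pi$. The terms containing $g^0_S$ have only $d-2$ indicators and contribute nothing.

Suppose a term containing $g_S^1$ contributes. Each $w_j'$ then lies in $F$ and is close to $u_j$. Its $u_j$-coefficient is therefore positive, and its height is at least $j$. The heights are distinct and at most $d-1$, so $w_j'$ has height exactly $j$, and $a_{1,S}(\theta')$ has height $1$. Since $a_{1,S}(\theta')$ is close to $(1+\eta)e_1-\beta\sum_{j\in S\setminus\{1\}}e_j$, this forces $S=\{1,d\}$ and a positive leading coefficient.

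Conversely, these height conditions hold for $S=\{1,d\}$ precisely when $\pi\in M(\theta)$. Hence

$$\Delta\Psi_\theta=(-1)^{d}\sum_{\pi\in M(\theta)}\pi\,g^1_{\{1,d\}}(\,\cdot\,;\theta^\pi). \tag{C.1}$$

Let $p(x;\theta)=v_1\langle u_1(\theta),x\rangle$. We claim that

$$\sum_{\pi\in M}\pi\,\nabla p(x;\theta^\pi)\in V\qquad\text{for all }\theta\in V,\ x\in\mathbb R^d. \tag{C.2}$$

In family (T) we have $g^1_{\{1,d\}}=-\nabla p$. So (B.2) and (C.1) give (C.2) for general $\theta$, and hence for all $\theta\in V$, because the expression is polynomial.

In family (D) we have $g^1_{\{1,d\}}=R-T\nabla p$, with a polynomial $R$ that does not involve $T$. Replace $W_1$ in $\theta_\beta$ by $I+tJ$, with $t$ small. Then $r_j=-t\langle\mathbf 1,r\rangle$ for $1<j<d$. Taking both signs of $t$, we find two nonempty open subsets of $V\cap\mathcal O$ on which the local form of $T$ is, respectively,

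$$(1+\eta)(x_1+x_d)\qquad\text{and}\qquad(1+\eta)\textstyle\sum_ix_i.$$

On each subset, (B.2) and (C.1) give a polynomial identity, which extends to all of $V$. Subtracting the two identities and dividing by $(1+\eta)(x_2+\dots+x_{d-1})$ yields (C.2).

The term $\eta v_1x_1$ of $p$ has a gradient independent of $\theta$. Subtracting (C.2) at $\theta=0$ removes it. From now on we therefore use (C.2) with $p=v_1\langle q(\theta),x\rangle$, which is linear in each layer.

**Step 2: entries preserved by $M$.** Let $\pi\in M$, $X\in V$ and $Y=X^\pi-X$, with matrix layers $Y_l$. Write $q(\theta_0|Y_l)$ for the value of $q$ when layer $l$ of $\theta_0$ is replaced by $Y_l$. For $j=1$, equation (B.3) reads

$$\big(\eta e_1+q(\theta_0)\big)\wedge\sum_lq(\theta_0|Y_l)=0.$$

The layers of $\theta_0$ can be rescaled independently, and the terms of this expression have distinct multidegrees. Hence $q(\theta_0)\wedge q(\theta_0|Y_l)=0$ for each $l$. We now make three choices of $\theta_0$, in which all unspecified matrix layers equal $I$.

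- For $l\ge2$, let layer $l$ be $I$ or $J-I$, so that $q(\theta_0)$ is $e_1$ or $e_d$. The vector $q(\theta_0|Y_l)=(Y_l)_{11}e_1+(Y_l)_{1d}e_d$ is parallel to both, and so vanishes.
- For $l=1$, let layer 2 be $I$ or $J-I$. Then $q(\theta_0|Y_1)$ is row $b$ of $Y_1$, with $b=1$ or $b=d$ respectively. Letting layer 1 be $I$ or $J$ shows that this row is parallel to both $e_b$ and $\mathbf 1$, so it vanishes.
- For $2\le j\le d-1$, apply (B.3) at $\theta_*$. It shows that row $j$ of $Y_1$ lies in $\operatorname{span}(e_1,\dots,e_j)$.

Write $(a,b)\sim_l(a',b')$ if these two entries of layer $l$ agree at every point of $V$. We have shown that every $\pi\in M$ satisfies

$$(1,b)\sim_l(\pi1,\pi b)\qquad\text{for }b\in\{1,d\}\text{ and all }l, \tag{C.3}$$

$$(a,b)\sim_1(\pi a,\pi b)\qquad\text{if }a<b\text{ or }a\in\{1,d\}. \tag{C.4}$$

**Step 3: the equivalence classes.** For $b\in\{1,d\}$ let

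$$R_b=\sum_{\pi\in M}E_{\pi1,\pi b}.$$

Evaluate (C.2) at $x=e_b$, with layer $l$ equal to $0$, the other matrix layers equal to $I$, and $v=\mathbf 1$. This shows that the point with $R_b$ in layer $l$ and zeros elsewhere belongs to $V$.

Consequently $R_b$ is constant on the classes of $\sim_l$. It is nonzero, and by (C.3) it is supported on the class of $(1,b)$. So it is a positive multiple of the indicator of that class. In particular, for every $l$,

$$\text{the }\sim_l\text{-class of }(1,b)\text{ is }\{(\pi1,\pi b):\pi\in M\}. \tag{C.5}$$

By relabeling, all the relations $\sim_l$ coincide with a single relation $\sim$, and $V$ contains the indicator of every class in every matrix layer. Combining (C.5) with (C.4) at the positions $(d,1)$ and $(1,1)$, and relabeling again, gives

$$(a,b)\sim(a',b')\quad\Longrightarrow\quad(b,a)\sim(b',a')\ \text{ and }\ (a,a)\sim(a',a'). \tag{C.6}$$

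Suppose that the output weights are trained, and let $v$ be the output layer of a point of $V$. We can subtract the matrix layers of this point, so $(0,I,\dots,I,v)\in V$. Evaluating (C.2) there, at $x=e_1$, gives the point with $\operatorname{diag}(v)R_1$ in layer 1 and zeros elsewhere. This matrix must be constant on the class of $(1,1)$. After relabeling,

$$(a,a)\sim(a',a')\quad\Longrightarrow\quad v_a=v_{a'}\ \text{ on }V. \tag{C.7}$$

**Step 4: identifying the group.** Let $G$ be the group of permutations that fix every point of $V$, so that $V\subseteq\mathbb W^G$. By (C.4), each $\pi\in M$ preserves the class of every position above the diagonal. By (C.6), it preserves the class of every position. Together with (C.7), this gives $M\subseteq G$.

By (C.5), the class of $(1,b)$ is therefore a single $G$-orbit. By relabeling, so is every class. Hence $V$ contains the indicator of every $G$-orbit in every matrix layer.

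If $v$ is trained, evaluate (C.2) at $(I,\dots,I,0)$ and $x=e_1$. The result has zero matrix layers and output layer $\sum_{\pi\in M}e_{\pi1}$. This is the diagonal of $R_1$, a positive multiple of the indicator of the $G$-orbit of $1$. Relabeling gives the other orbits.

These indicators span $\mathbb W^G$, so $V=\mathbb W^G$. ∎

## D Proof of Proposition 3 for two layers

Take $m=2$, $u_1=w_1$ and $u_2=w_2$. Choose $r$ as in Appendix B, close to

$$r_\beta=\theta_\beta^{-1}(e_1+e_2-\mathbf 1)=e_1+e_2-\mathbf 1+\frac{\beta(d-2)}{1+\beta d}\,\mathbf 1.$$

Near this point $T=x_1+x_2$, and the units $3,\dots,d$ are inactive. The only term of $g(x;W')$ with two distinct indicators is

$$\mathbb 1[\langle w_1',x\rangle>0]\ \mathbb 1[\langle w_2',x\rangle>0]\ \big(\langle w_2',x\rangle e_1+\langle w_1',x\rangle e_2\big)x^\top.$$

Let $W'=W^\pi$. Since $w_j'$ is close to $w_j$, Lemma 1(2) shows that this term contributes exactly when $\pi\in M(W)$, and then with sign $+$. Use (B.2) at $x=e_2$ and extend linearly in $W$ to obtain

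$$\sum_{\pi\in M}\big(W_{\pi2,\pi2}\,E_{\pi1,\pi2}+W_{\pi1,\pi2}\,E_{\pi2,\pi2}\big)\in V\qquad\text{for all }W\in V. \tag{D.1}$$

Taking $W=I$ and $W=J-I$ shows that $V$ contains

$$R=\sum_{\pi\in M}E_{\pi1,\pi2}\qquad\text{and}\qquad R'=\sum_{\pi\in M}E_{\pi2,\pi2}.$$

Let $\pi\in M$, $W\in V$ and $Y=W^\pi-W$, and define classes of positions as before. We show that the first two rows of $Y$ vanish.

- By (B.3) with $j=1$, at $I$ and at $J$, the first row of $Y$ is zero. As in Step 3, $R$ is then a positive multiple of the indicator of the class of $(1,2)$.
- By (B.3) with $j=2$ at $I$, we have $Y_{2k}=0$ for $k\ge3$.
- The second part of the sum in (D.1) equals $W_{12}R'$, so the first part lies in $V$. It is therefore constant on the class of $(1,2)$, which gives $Y_{22}=0$.
- By (B.3) with $j=2$ at $I+J$, we have $Y_{21}e_1\in\operatorname{span}(e_1+\mathbf 1,e_2+\mathbf 1)$. Since $d\ge3$, this forces $Y_{21}=0$.

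It follows that $R'$ is a positive multiple of the indicator of the class of $(2,2)$. By relabeling, $V$ consists of all matrices that are constant on classes. It is therefore closed under entrywise multiplication.

Let $X,Z\in V$. Each $\pi\in M$ preserves the first two rows of both matrices, so

$$(XZ^\top)_{\pi a,\pi b}=(XZ^\top)_{ab}\qquad\text{for }a,b\in\{1,2\}.$$

Thus $XZ^\top$ is constant on the classes of $(1,2)$ and $(2,2)$, and by relabeling on every class. Hence $XZ^\top\in V$. Taking $X=I$ gives closure under transposition, and closure under multiplication follows. ∎

## E Remaining proofs

**Proof of Corollary 2.** Both kinds of data are symmetric, so fixed point spaces are invariant. There are finitely many patterns, so it suffices to treat one pattern $V$ that is not a fixed point space. Proposition 3, in family (D), gives $\theta\in V$ and $U\in V^\perp$ such that $f=\langle U,\Psi_\theta\rangle$ is nonzero on a set of positive measure.

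In the first setting, $\langle U,\nabla\mathcal L(\theta)\rangle$ is a positive multiple of the Gaussian expectation $\mathbb E[f\prod_i(1+\zeta(x_i))]$. This is a continuous polynomial in $\zeta$. Suppose its top-degree part vanished identically. Since $f$ is symmetric, polarization would give $\mathbb E[f\prod_i\zeta_i(x_i)]=0$ for all $\zeta_i\in C_0(\mathbb R)$, and hence $f=0$ almost everywhere. The polynomial is therefore nonzero on an open dense set.

In the second setting, $\langle U,\nabla\mathcal L(\theta)\rangle$ is a positive multiple of $\sum_{i\le s}f(x^{(i)})$. The function $f$ is positively homogeneous of degree two. Given the directions of the samples, their norms are independent and have densities. The sum is thus almost surely nonzero unless every term vanishes. That event has probability $\mathbb P(f=0)^s$, and $\mathbb P(f=0)<1$. ∎

**Proof of Proposition 2.** Consider a coloring of $[d]^2$ in which diagonal and off-diagonal colors are distinct. It satisfies the *$t$-vertex condition* if, for every colored complete digraph on at most $t$ vertices with a marked pair, the number of color-preserving embeddings sending the marked pair to $(a,b)$ depends only on the color of $(a,b)$.

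Evdokimov & Ponomarenko (1999) construct, for every $t$, a coloring on $d=O(t)$ points that satisfies this condition and whose color classes are not the orbits of any permutation group on pairs. Necessarily $d>t$, so infinitely many values of $d$ occur.

Let $V$ consist of the weights that are constant on color classes in each layer, using the diagonal colors for $v$. This is a pattern and is not a fixed point space.

The $(a,b)$ entry of an equivariant polynomial map of degree at most $k$ is a linear combination of symmetrized monomials, with coefficients depending only on the layer and on whether $a=b$. Each symmetrized monomial is a sum over the injective assignments of at most $2k+2$ indices that send the marked ones to $a$ and $b$. On $V$, the value of a summand depends only on the colors induced by the assignment. If $2k+2\le t$, the sum therefore depends only on the color of $(a,b)$. Entries of $v$ are treated as diagonal positions. The map thus preserves $V$, and $k$ may be taken proportional to $d$. ∎
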